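# When Weakness Is Strength: The Minimax Rate of Weak Supervision for Every Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much weak labels can accelerate learning. Robinson, Jegelka and Sra showed that a weak predictor of error $\varepsilon$ and $n$ strong labels give excess risk $\widetilde O(1/n+\varepsilon)$, under a central condition and a Lipschitz assumption tying the two tasks together. For binary classification we remove the Lipschitz assumption and find the minimax rate for every class of representations, every weak loss and every weak predictor. Apart from a $1/n$ term, the rate is the supremum of $\min\{\rho,\sqrt{k\rho/n}\}$ over finite configurations that we call *conflicts*, where $k$ is the dimension of a conflict and $\rho$ is its mass. Our bounds match up to logarithms, the dimension of the prediction heads, and a constant rescaling of $\varepsilon$. None of these losses depends on the complexity of the representation class, which may be infinite. The rate is attained by recombining predictors from different representations, and feature transfer can fail to attain it.

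## 1 Introduction

When labels for a target task are scarce, it is standard to learn a representation from plentiful weak labels and then fit a small head to the few strong labels. Robinson, Jegelka and Sra [13] found that this can change the exponent of the learning curve. Suppose the weak task is learned to error $\varepsilon=m^{-\alpha}$ from $m=n^\beta$ examples. Then their bound on the strong task is $\widetilde O(1/n+n^{-\alpha\beta})$, even when strong labels alone allow only $n^{-1/2}$.

Their theorem has two main hypotheses. The *central condition* says that the strong task would be easy if the true representation were known. The *relative Lipschitz condition* says that representations with similar weak predictions are interchangeable. The second is restrictive. With categorical weak labels, it forces two representations that predict the same weak label at an input to give every head the same loss there. It thus excludes representations that agree on a coarse task and differ in their finer features. The theorem also comes without a lower bound. This leaves open the following question.

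> *For a given architecture, what rate do weak labels make possible, and which property of the architecture decides it?*

We answer this question for binary classification. The deciding property is the presence of conflicts. In a conflict, several representations explain the weak labels and fit the same strong labels, but those labels force them into opposite predictions elsewhere. Conflicts give lower bounds by a standard argument. Our main work is to prove that there is no other obstruction.

Our contributions are as follows.

- We characterize the minimax rate of every architecture whose heads have bounded VC dimension (Theorem 10).
- We give a necessary and sufficient condition for the guarantee of [13] (Corollary 11).
- For categorical weak labels we reduce the rate to a formula in three parameters (Theorem 12). For continuous weak labels we exhibit a continuum of further rates (Proposition 13).
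- We show that the same formula governs learners that see the raw weak data, whenever the weak task has a parametric rate (Proposition 14).
- We show that every method returning one representation and one head can be stuck at $n^{-1/2}$ when the minimax rate is $\widetilde O(1/n)$ (Proposition 15).

### 1.1 Examples of Conflicts

Both examples follow from Theorem 12.

**Clustering with coarse labels.** Let each representation divide the inputs into at most $d$ cells, and let a head label the cells. Suppose two clusterings reproduce the weak labels of $x,x',x''$. Among these points, the first groups $x$ only with $x'$, and the second groups $x$ only with $x''$. Giving $x'$ and $x''$ different strong labels forces opposite predictions at $x$. One such triple rules out any rate faster than $n^{-1/2}$. If there is none, the rate $\widetilde O(d/n+\varepsilon)$ is attainable, however different the clusterings are.

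**A missing feature.** Let $g_u(x)=(x_1,\langle u,x\rangle)$ for $x\in\mathbb Q^p$, let the heads be halfplanes, and let the weak label be the sign of $x_1$. Knowing $u$ gives the rate $\widetilde O(1/n)$. For $p$ above an absolute constant, a perfect weak predictor leaves risk of order $\min\{1,\sqrt{p/n}\}$. This is the rate with neither weak labels nor a central condition.

## 2 Weakly Supervised Learning

The input space $\mathcal X$ is countable, to avoid questions of measurability. Strong labels lie in $\{0,1\}$. We write $\ell_f(x,y)=\mathbf 1\{f(x)\ne y\}$ and $R_P(f)=\mathbb E_P\ell_f$. Weak labels lie in any set $\mathcal W$, with any loss $\ell^{\rm weak}:\mathcal W^2\to[0,\infty]$.

An *architecture* is a set $\mathcal G$ of representations. Each $g\in\mathcal G$ has a weak predictor $w_g:\mathcal X\to\mathcal W$ and a nonempty class $\mathcal F_g\subseteq\{0,1\}^{\mathcal X}$ of strong predictors. In [13], $w_g=\beta_g^\top g$ and $\mathcal F_g=\{f(\cdot,g(\cdot)):f\in\mathcal F\}$. Put
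$$d=\max\Big\{1,\sup_g {\rm VC}(\mathcal F_g)\Big\},\qquad D={\rm VC}\Big(\bigcup_g\mathcal F_g\Big).$$
We assume only that $d<\infty$.

The weak label is $w_g(X)$ for an unknown true representation $g$. As in [13], pretraining is a black box, independent of the strong sample. It returns a predictor $\hat w:\mathcal X\to\mathcal W$ with an error guarantee $\varepsilon$. We fix an arbitrary $\hat w$ throughout.

**Definition 1 (Weak learning).** The *cost* of $g$ at $x$ is $c_g(x)=\ell^{\rm weak}(\hat w(x),w_g(x))$. For a distribution $P$ of $(X,Y)$, the *weak error* of $(P,g)$ is $\mathbb E_Pc_g(X)$.

**Definition 2 (Central condition [18]).** Fix $\eta>0$. A triple $(P,g,f^*)$ with $f^*\in\mathcal F_g$ is *central* if $\mathbb E_Pe^{-\eta(\ell_f-\ell_{f^*})}\le1$ for all $f\in\mathcal F_g$.

Writing $p_\pm=P(\ell_f-\ell_{f^*}=\pm1)$, the condition reads $p_-\le e^{-\eta}p_+$. With $\kappa=\tanh(\eta/2)$, it is therefore equivalent to
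$$R_P(f)-R_P(f^*)\ge\kappa\,P(f\ne f^*)\qquad\text{for all }f\in\mathcal F_g.\tag{1}$$
Nothing is assumed about the other representations, and $f^*$ need not be the Bayes classifier.

We study the minimax excess risk
$$\mathcal R(\varepsilon,n)=\inf_{\hat h}\ \sup_{(P,g,f^*)}\ \mathbb E R_P(\hat h)-R_P(f^*).$$
The supremum is over central triples of weak error at most $\varepsilon$. The infimum is over randomized learners that receive $n$ independent examples from $P$ and know the architecture, $\hat w$, $\varepsilon$ and $\eta$. Empty suprema are zero.

The constants $c,C>0$ depend only on $\eta$ and may change between occurrences. The constants $C_0,C_1$ are absolute.

### 2.1 Select-and-recombine algorithm

The algorithm treats the test input as an extra, unlabeled sample point. Let $N=n+1$ and $L=\lceil\ln N\rceil$. For vectors in $\{0,1\}^N$, write $|h-h'|$ for Hamming distance, $\oplus$ for addition modulo two, and $\ell_i(h)=\mathbf 1\{h_i\ne y_i\}$.

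> **Algorithm 1.** Input: $(x_i,y_i)_{i\le n}$, a test input $x_N$, and $\lambda\in(0,\kappa/64]$.
>
> 1. Call $g$ *plausible* if $\sum_{i\notin J}c_g(x_i)\le3N\varepsilon$ for some exceptional set $J\subseteq[N]$ with $|J|\le3L$. If no $g$ is plausible, predict $0$.
> 2. Let $A_g\subseteq\{0,1\}^N$ be the trace of $\mathcal F_g$ on $x_1,\dots,x_N$. Let $V$ be the union of $A_g$ over plausible $g$, and let $V_3=V\oplus V\oplus V\supseteq V$.
> 3. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$ and set $\sigma_N=-1$. Define
> $$\hat R(h)=\sum_{i\le N}(1+\sigma_i)\ell_i(h),\qquad {\rm pen}(b,B)=\max_{f\in B}\Big[\hat R(b)-\hat R(f)+\frac\kappa2|f-b|\Big].$$
> 4. **Select** a plausible trace $B=A_g$ and $b\in B$ minimizing $\hat R(b)+{\rm pen}(b,B)$.
> 5. **Recombine:** choose $\hat h\in V_3$ minimizing $\hat R(h)+2\lambda|h-b|$. Predict $\hat h_N$.

Ties are broken uniformly at random. The penalty is nonnegative and measures how far $b$ is from satisfying an empirical version of (1).

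To understand the last step, suppose that $a$ and $b$ improve on a common predictor $a'$ in disjoint regions. Deciding which improvement is larger incurs error of order $n^{-1/2}$. The predictor $a\oplus a'\oplus b$ keeps both improvements, so that decision is never needed.

## 3 Excess Risk Analysis

This section establishes the following result. Proofs are in Appendix A.

**Theorem 3 (Informal).** *For every architecture, up to logarithms, factors of $d$ and a constant rescaling of $\varepsilon$,*
$$\mathcal R(\varepsilon,n)+\frac1n\ \asymp\ \frac1n+\sup\min\Big\{\rho,\sqrt{k\rho/n}\Big\},$$
*where the supremum is over conflicts of cost at most $\varepsilon$, with dimension $k$ and mass $\rho$.*

### 3.1 Relating the tasks through conflicts

**Definition 4 (Conflict).** Let $\mu$ be a finitely supported probability measure on $\mathcal X$. Partition its support into a set $T$ and blocks $U_1,\dots,U_k$, where $k\ge1$ and each block has mass $\rho/k>0$. Put $U=\bigcup_iU_i$, and let $y$ be a binary labeling of the support. These data form a *conflict of dimension $k$, mass $\rho$ and cost at most $\varepsilon$* if for every $v\in\{0,1\}^k$ there are $g_v\in\mathcal G$ and $a_v\in\mathcal F_{g_v}$ such that:

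- (i) $\mathbb E_\mu c_{g_v}\le\varepsilon$;
- (ii) $a_v=y$ on $T$, and $a_v=y\oplus v_i$ on $U_i$;
- (iii) $\mu(U\cap\{f\ne a_v\})\le\mu(T\cap\{f\ne a_v\})$ for all $f\in\mathcal F_{g_v}$.

Taking suprema over conflicts of cost at most $\varepsilon$, define
$$r(\varepsilon)=\sup\rho,\qquad \Psi(\varepsilon,n)=\sup\min\Big\{\rho,\sqrt{k\rho/n}\Big\}.$$

The predictors $a_v$ agree on $T$ and disagree in every possible way on the blocks. By (iii), no representation can change its predictions on $U$ without giving up as much mass on $T$. Conflicts are finite objects, and their definition involves neither $n$, nor $\eta$, nor label noise. Choosing one point from each block shows that $k\le D$.

**Reweighting.** We will use one operation repeatedly. Multiply $\mu$ on $U$ by $t\in(0,1]$ and renormalize. The normalizer lies in $[t,1]$. Hence the new mass is at least $t\rho$, the new cost is at most $\varepsilon/t$, and the left side of (iii) shrinks by the factor $t$ relative to the right side.

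The argument has four steps.

1. Every conflict gives a lower bound (Proposition 5).
2. If all conflicts have small mass, two competing predictors can be moved nearly together within their own classes. Recombination then succeeds (Propositions 6 and 7).
3. Any shattered set much larger than $d$ contains a conflict of proportional dimension. Hence $\Psi$ controls the entropy of all plausible predictors (Propositions 8 and 9).
4. Chaining combines these facts (Theorem 10).

### 3.2 Matching Bounds for Weakly Supervised Learning

**Proposition 5 (Lower bound).** *For all $\varepsilon\ge0$ and $n\ge1$,*
$$\mathcal R(\varepsilon,n)\ge\frac{1-\kappa}{16}\,\Psi((1-\kappa)\varepsilon,n).$$

The next statement takes the place of the Lipschitz assumption. It holds for every architecture.

**Proposition 6 (Bringing two predictors together).** *Let $\nu$ be a finitely supported probability measure with $\mathbb E_\nu c_g,\mathbb E_\nu c_{g'}\le\varepsilon$, and write $\|f-f'\|=\nu(f\ne f')$. For all $a\in\mathcal F_g$, $b\in\mathcal F_{g'}$ and $\theta\in(0,1)$, there are $a'\in\mathcal F_g$ and $b'\in\mathcal F_{g'}$ with*
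$$\|a'-b'\|+(1-\theta)\big(\|a-a'\|+\|b-b'\|\big)\le\|a-b\|,\qquad \|a'-b'\|\le\frac2\theta\,r(2\varepsilon/\theta).$$

To apply it to Algorithm 1, define
$$Z(h)=\sum_i\sigma_i\ell_i(h),\qquad\Gamma=\max_{h,h'\in V_3}\big[Z(h)-Z(h')-\lambda|h-h'|\big],\qquad\Delta=12L+\frac{32N}{\kappa}\,r(192\varepsilon/\kappa).$$

**Proposition 7 (Excess risk decomposition).** *Let $N\ge12L$. For any values of $(x_i,y_i,\sigma_i)_{i\le N}$, any plausible $g$ and any $a\in A_g$,*
$$\sum_i(1-\sigma_i)\big(\ell_i(\hat h)-\ell_i(a)\big)\le{\rm pen}(a,A_g)+2\Gamma+200\lambda\Delta/\kappa.$$

For the true predictor, the central condition makes the first term small. The difficulty is $\Gamma$, which ranges over all plausible representations. We have assumed nothing about their complexity, so a bound must come from the conflicts themselves.

**Proposition 8 (Shattering creates conflicts).** *There is an absolute integer $C_0\ge30$ with the following property. Let $S$ be a set of $K\ge C_0d$ inputs, let $x_0\notin S$ and $y_0\in\{0,1\}$, and let $0<p\le1/(2K)$. Suppose that for every $v\in\{0,1\}^S$ there are $g$ and $f\in\mathcal F_g$ with*
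$$f|_S=v,\qquad f(x_0)=y_0,\qquad c_g(x_0)+p\sum_{x\in S}c_g(x)\le\varepsilon.$$
*Then some conflict has cost at most $\varepsilon$, dimension at least $K/20$ and mass at least $pK/60$.*

For $s>0$, let $H(s)$ be the natural logarithm of the largest size of a subset of $V$ whose pairwise distances exceed $s$.

**Proposition 9 (Conflicts control entropy).** *Let $N\ge12L$. For a sufficiently large absolute $C_1$, put $\Lambda=C_1(d+L)L$ and $Q=C_1LN\,\Psi(24\varepsilon,n)$. Then, for every sample,*
$$H(s)>\Lambda\quad\Longrightarrow\quad\min\big\{s,\sqrt{sH(s)}\big\}\le Q.\tag{2}$$

**Theorem 10 (Main result).** *For every architecture, weak loss and weak predictor, and all $\varepsilon\ge0$ and $n\ge2$,*
$$c\,\Psi(c\varepsilon,n)\ \le\ \mathcal R(\varepsilon,n)\ \le\ C\log^2n\left(\frac dn+\sqrt{\frac{d\,r(C\varepsilon)}{n}}+\Psi(C\varepsilon,n)\right).$$
*Algorithm 1 attains the upper bound. In particular,*
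$$\mathcal R(\varepsilon,n)\le C\log^2n\,\big(d/n+\sqrt d\,\Psi(C\varepsilon,n)\big).$$

The term $d/n$ is the usual price of fitting a head when the representation is known. The rescaling of $\varepsilon$ can be dropped if some input has zero cost for all $g$ and the same label under all predictors. Indeed, mixing a conflict with a point mass at that input gives $\Psi(C\varepsilon,n)\le C\Psi(\varepsilon,n)$ for $C\ge1$, and likewise for $r$.

**Corollary 11 (The exact condition for fast learning).** *Fix an architecture and $\hat w$. The bound $\mathcal R(\varepsilon,n)\le(1/n+\varepsilon)\,{\rm polylog}(n)$ holds for all $\varepsilon$ and $n\ge2$ if and only if $r(\varepsilon)\le\varepsilon\,{\rm polylog}(1/\varepsilon)$ as $\varepsilon\to0$.*

*If $\ell^{\rm weak}$ is a metric and the heads are $L_0$-Lipschitz relative to $\mathcal G$ in the sense of [13], then $r(\varepsilon)\le2L_0\varepsilon$ and*
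$$\mathcal R(\varepsilon,n)=\widetilde O\Big(d/n+\min\big\{L_0\varepsilon,\sqrt{DL_0\varepsilon/n}\big\}\Big).$$

## 4 Rates for Specific Weak Labels

We now evaluate the formula. When $\varepsilon=n^{-\alpha\beta}$ with $\alpha\beta>0$, we call $\gamma$ the *learning rate* if $\mathcal R(\varepsilon,n)+1/n=n^{-\gamma+o(1)}$. Proofs are in Appendix B.

### 4.1 Categorical Labels

Let $\ell^{\rm weak}(w,w')=\mathbf 1\{w\ne w'\}$ and $r_0=r(0)$. Let $D_0$ be the supremum of the sizes of finite sets $S$ shattered by $\bigcup\{\mathcal F_g:w_g=\hat w\text{ on }S\}$.

The condition $r_0>0$ has a simple meaning. It holds exactly when there are a finite labeled set $T$, a point $x$ and two representations such that:

- both representations agree with $\hat w$ on $T\cup\{x\}$;
- both have heads fitting the labels of $T$;
- all fitting heads of the first predict $0$ at $x$, and all fitting heads of the second predict $1$.

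Such a configuration is a conflict under the uniform measure. Conversely, (ii) and (iii) provide one inside any conflict of cost zero.

**Theorem 12 (Categorical weak labels).**

*(a) We have $r(\varepsilon)\le8(r_0+\varepsilon)$. If $r_0=0$, then $\mathcal R(\varepsilon,n)=\widetilde O(d/n+\varepsilon)$. If $r_0>0$, then $\mathcal R(0,n)=\Omega(n^{-1/2})$.*

*(b) If $D_0>C_0d$, then $r_0\ge1/120$ and $\mathcal R(0,n)\ge c\min\{1,\sqrt{D_0/n}\}$.*

*(c) Suppose that $D\ge3C_0d$ and that all $w_g$ agree with $\hat w$ at some common input. For $\varepsilon\le1$, and with $0\cdot\infty=0$, put*
$$F=\min\Big\{r_0,\sqrt{r_0D_0/n}\Big\}+\min\Big\{\varepsilon,\sqrt{\varepsilon D/n}\Big\}.$$
*Then $cF/\sqrt d\le\mathcal R(\varepsilon,n)\le C\log^2n\,(d/n+\sqrt d\,F)$.*

Under the hypotheses of (c), the complete list of learning rates is as follows. The exponent of [13] is the upper right entry.

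| | $D<\infty$ | $D=\infty$ |
|---|---|---|
| $r_0=0$ | $\min\{1,(1+\alpha\beta)/2\}$ | $\min\{1,\alpha\beta\}$ |
| $r_0>0$, $D_0<\infty$ | $1/2$ | $\min\{1/2,\alpha\beta\}$ |
| $D_0=\infty$ | impossible | $0$ |

### 4.2 Continuous Labels

With continuous weak labels, conflicts can fade at other speeds.

**Proposition 13.** *If $D<\infty$ and $r(\varepsilon)=\varepsilon^{\zeta+o(1)}$ as $\varepsilon\to0$, then $\gamma=\min\{1,(1+\zeta\alpha\beta)/2\}$. Every $\zeta\in(0,1]$ occurs with real weak labels, absolute loss and $d=D=1$.*

The threshold for the fast rate is then $\beta=1/(\zeta\alpha)$, which can be arbitrarily large.

### 4.3 Noisy Labels

Now let $w_g(x)$ be the conditional law of a random weak label. Take as weak loss the squared Hellinger distance $\frac12\int(\sqrt{dp}-\sqrt{dq})^2$. For deterministic labels this is the categorical loss.

Let $\mathcal R^{\rm raw}(m,n)$ be the minimax excess risk over all central triples when the learner sees $n$ strong examples and, independently, $m$ weak examples with the same input distribution. Let $\bar r$ and $\bar\Psi$ be the suprema of $r$ and $\Psi$ over $\hat w$.

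**Proposition 14.** *We have $\mathcal R^{\rm raw}(m,n)\ge c\,\bar\Psi(c/m,n)$. Suppose some weak learner has error at most $\varepsilon_m$ with probability at least $1-1/n$, for every $g$ and every input distribution. Then $\mathcal R^{\rm raw}(m,n)$ satisfies the upper bounds of Theorem 10 with $\bar r,\bar\Psi,\varepsilon_m$ in place of $r,\Psi,\varepsilon$.*

When $\varepsilon_m=\widetilde O(1/m)$, conflicts therefore govern all procedures, including joint training on the two samples.

### 4.4 Comparison with Feature Transfer

**Proposition 15.** *There is an architecture with two inputs and two representations for which $\mathcal R(0,n)=\widetilde O(1/n)$, while every learner with outputs in $\bigcup_g\mathcal F_g$ has worst-case excess risk at least $1/(16\sqrt n)$.*

This lower bound covers frozen features, fine-tuning within the architecture, and selection by validation.

## 5 Related Work

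**Weak supervision and transfer.** The closest work is [13], from which we take the model and the question. Tripuraneni, Jordan and Jin [16] give transfer guarantees under task diversity. Tinati and Tu [15] derive asymptotics for two-stage estimation. Xu et al. [19] study the value of coarse labels under unknown aggregation, and Zhou [20] studies minimax regression assisted by a fixed predictor. Hanneke and Kpotufe [8] define moduli relating source and target excess risks over one class, and find the best rates expressible through them. To our knowledge, no earlier work determines the rate of each architecture under a central condition on the unknown representation. Describing rates by a modulus goes back to Donoho and Liu [5].

**Model selection.** Arlot and Bartlett [2] show that nested models allow adaptation to local margin conditions. They give a counterexample with two singleton models and ask where the boundary lies. Two distinct singleton models form the simplest conflict. Their margin condition is centered at the Bayes rule, whereas (1) is centered at the best member of the model. For the latter version, Theorem 10 with zero costs locates the boundary and gives the rates on both sides. Nested model selection under transfer is studied in [9].

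**Fast rates.** For one known class, fast rates under conditions such as (1) are classical [12, 18]. Our two-step procedure is modeled on Audibert's star algorithm [3], and $\Gamma$ is an offset complexity in the sense of [11]. Bousquet and Zhivotovskiy [4] explain the role of distant near-minimizers in classification. They obtain fast rates by improper learning, either with abstention or with bounded noise and finite diameter. In our setting the gain comes from Proposition 6.

**Techniques.** Including the test point in the sample follows [10] and its use for partial concepts in [1]. The minimization in Proposition 6 is a finite form of Ekeland's principle [7]. The subsampling in Proposition 9 is Dudley's [6]. The lower bound uses Assouad's method [17].

## 6 Discussion

Weak labels need not identify the representation in order to give fast rates. They need to remove the conflicts between representations, and the speed at which they do so determines the learning curve.

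Our results concern binary classification and expected risk, whereas [13] treats bounded smooth losses with high probability. The rate is a worst case over input distributions that meet the weak error constraint, so a particular distribution may be easier. Algorithm 1 is not computationally efficient in general. We also leave a factor $\sqrt d\log^2n$ between the general bounds. Closing this gap and finding the right notion of conflict for multiclass losses are natural next problems.

## A Section 3 Proofs

We use Sauer's lemma [14]: a class of VC dimension at most $j$ has at most $\sum_{i\le j}\binom Ki$ patterns on $K$ points. This sum is at most $(K+1)^j$, and at most $(eK/j)^j$ when $1\le j\le K$. The binary entropy bound gives
$$\sum_{i\le K/100}\binom Ki\le2^{0.09K},\qquad\sum_{i\le K/20}\binom Ki\le2^{0.3K}.\tag{3}$$
In particular, $2^{K/3}$ distinct patterns on at most $K$ points shatter at least $K/20$ points.

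### Proof of Proposition 5

First, $\mathcal R\ge0$, because relabeling any admissible triple by $Y=f^*(X)$ keeps it admissible.

Take a conflict of cost at most $t\varepsilon$, where $t=1-\kappa$, and reweight it by $t$. The new measure $\mu'$ has cost at most $\varepsilon$ and mass $\rho'\ge t\rho$. Put $\tau=\frac14\min\{1,\sqrt{k/(n\rho')}\}$. Let $P_v$ have input distribution $\mu'$, with $Y=a_v(X)$ surely on $T$ and with probability $(1+\tau)/2$ on $U$.

Then $a_v$ is a Bayes classifier. For $f\in\mathcal F_{g_v}$, the reweighted form of (iii) gives
$$R_{P_v}(f)-R_{P_v}(a_v)\ge\mu'(T\cap\{f\ne a_v\})\ge\frac{\mu'(f\ne a_v)}{1+t}\ge\kappa\,\mu'(f\ne a_v).$$
So $(P_v,g_v,a_v)$ is central.

If $v,v'$ differ only in coordinate $i$, then
$${\rm KL}(P_v^n\|P_{v'}^n)=\frac{n\rho'}k\,\tau\ln\frac{1+\tau}{1-\tau}\le\frac{3n\rho'\tau^2}k\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is below $0.31$. We use only that it is at most $1/2$.

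The excess risk of any $h$ under $P_v$ is at least $\tau\sum_i\mu'(U_i\cap\{h\ne a_v\})$. The $i$th summands for $v$ and $v'$ add to $\rho'/k$. For any learner, their expectations under the respective laws therefore add to at least $\rho'/(2k)$. Averaging over $v$ gives excess risk at least
$$\frac{\tau\rho'}4\ge\frac t{16}\min\{\rho,\sqrt{k\rho/n}\}.\qquad\square$$

### Proof of Proposition 6

There are finitely many traces on the support of $\nu$. Choose $(a',b')\in\mathcal F_g\times\mathcal F_{g'}$ minimizing
$$\|a'-b'\|+(1-\theta)(\|a-a'\|+\|b-b'\|).$$
Comparison with $(a,b)$ proves the first claim.

Split the support into $U=\{a'\ne b'\}$ and its complement $T$. We may assume $U\ne\emptyset$. For $f\in\mathcal F_g$, let $u$ and $t$ be the masses of $\{f\ne a'\}$ in $U$ and $T$. Replacing $a'$ by $f$ changes the first term of the objective by exactly $t-u$, and increases the second by at most $(1-\theta)(t+u)$. Minimality gives $\theta u\le2t$. The same holds for $b'$ and $\mathcal F_{g'}$.

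Reweighting by $\theta/2$ thus produces a conflict of dimension one, cost at most $2\varepsilon/\theta$ and mass at least $\theta\|a'-b'\|/2$. $\square$

### Proof of Proposition 7

Let $(B,b)$ be the selected pair. Write $\pi_a={\rm pen}(a,A_g)$ and $\pi_b={\rm pen}(b,B)$, and put $\theta=\kappa/16$.

Delete the exceptional sets of the two representations, at most $6L\le N/2$ indices in all. Under the empirical measure of the remaining points, both representations have expected cost at most $6\varepsilon$. Apply Proposition 6 and restore the deleted indices. We obtain $a'\in A_g$ and $b'\in B$ such that, with $p=|a-a'|$, $q=|b-b'|$ and $t=p+q$,
$$|a'-b'|\le\Delta,\qquad(1-\theta)t\le|a-b|+\Delta,\qquad|a-b|\le t+\Delta.\tag{4}$$

Let $\mathcal E$ be the left side of the proposition. It equals $\hat R(\hat h)-\hat R(a)+2(Z(a)-Z(\hat h))$. The definition of $\Gamma$, the triangle inequality and the optimality of $\hat h$ give, for every $h\in V_3$,
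$$\mathcal E\le\hat R(h)-\hat R(a)+2\lambda\big(|h-b|+|a-b|\big)+2\Gamma.\tag{5}$$

**First choice: $h=b$.** The selection step ensures $\hat R(a)-\hat R(b)\ge\pi_b-\pi_a$. Since $\pi_b\ge0$,
$$\mathcal E\le\pi_a+2\Gamma+2\lambda(t+\Delta).\tag{6}$$

**Second choice: $h=z=a\oplus a'\oplus b$.** Here $|z-b|=p$. Let $o$ count the indices with $a_i=b_i\ne a'_i$. At all other indices, $(z_i,a'_i)$ is a permutation of $(a_i,b_i)$. Hence
$$\hat R(z)-\hat R(a)\le4o-\big(\hat R(a')-\hat R(b)\big).$$
Also $|a'-b|=|a-b|-p+2o$ and $|a'-b|\le q+\Delta$. By (4), $2o\le\theta t+2\Delta$.

We bound $\hat R(a')-\hat R(b)$ in two ways, first through $b'$ and then through $a$:
$$\hat R(a')-\hat R(b)\ge\frac\kappa2q-\pi_b-2\Delta,\qquad\hat R(a')-\hat R(b)\ge\Big(\frac\kappa2p-\pi_a\Big)+(\pi_b-\pi_a).$$
Averaging cancels $\pi_b$ and gives the lower bound $\kappa t/4-\pi_a-\Delta$. Substituting in (5) and using $\lambda\le\kappa/64$,
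$$\mathcal E\le\pi_a+2\Gamma+\Big(2\theta+4\lambda-\frac\kappa4\Big)t+6\Delta\le\pi_a+2\Gamma+6\Delta-\frac{\kappa t}{16}.\tag{7}$$
Use (7) if $t\ge96\Delta/\kappa$, and (6) otherwise. $\square$

### Proof of Proposition 8

For each $v$ fix a representation $g_v$ as in the hypothesis, and let
$$B_v=\{f|_S:f\in\mathcal F_{g_v},\ f(x_0)=y_0\}.$$
Then $v\in B_v$. For large enough $C_0$, we have $|B_v|\le(eK/d)^d\le\frac14e^{K/800}$. Write $|\cdot|_I$ for Hamming distance on $I\subseteq S$.

**Step 1: a random half nearly determines the head.** Let $T_0$ be a uniformly random subset of $S$, and define
$$\Phi_v(f)=|f-v|_{S\setminus T_0}-3|f-v|_{T_0}.$$
The event $\Phi_v(f)\ge0$ requires at most a quarter of the disagreements to fall in $T_0$. By Hoeffding's inequality it has probability at most $e^{-|f-v|_S/8}$.

Call $v$ *good* if $\Phi_v(f)<0$ for all $f\in B_v$ with $|f-v|_S>K/100$. Each $v$ is good with probability at least $3/4$, and $|T_0|\le K/2$ with probability at least $1/2$. We can therefore fix $T_0$ with $|T_0|\le K/2$ for which at least $2^{K-2}$ vectors are good.

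**Step 2: obtaining condition (iii).** For good $v$, let $a_v$ maximize $\Phi_v$ over $B_v$. Since $\Phi_v(v)=0$, the set $E_v=\{a_v\ne v\}$ has at most $K/100$ points. Put $T_v=T_0\cup E_v$. Flipping a coordinate of $a_v$ outside $T_v$ raises $\Phi_v$ by one. Flipping a coordinate inside $T_v$ lowers it by at most three. By maximality,
$$|f-a_v|_{S\setminus T_v}\le3|f-a_v|_{T_v}\qquad\text{for all }f\in B_v.\tag{8}$$

**Step 3: finding a common $T$.** By (3), the pair $(E_v,v|_{T_v})$ takes at most $2^{0.09K}2^{0.51K}$ values. So at least $2^{0.4K-2}\ge2^{K/3}$ good vectors share one value. They have a common set $T=T_v$. Their predictors $a_v$ agree on $T$ and are distinct outside $T$. By (3), they shatter a set $U\subseteq S\setminus T$ with $|U|\ge K/20$.

Give mass $p$ to each point of $T$, mass $p/3$ to each point of $U$, and the remaining mass, at least $1/2$, to $x_0$. Take the points of $U$ as blocks and $T\cup\{x_0\}$ as the agreement set. Conditions (i) and (ii) hold by construction. If $f(x_0)=y_0$, then (iii) follows from (8). Otherwise its right side is at least $1/2\ge\mu(U)$. The mass is $p|U|/3\ge pK/60$. $\square$

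### Proof of Proposition 9

Let $H=H(s)>\Lambda$, so that $s<N$. Take $e^H$ vectors in $V$ at pairwise distances greater than $s$. Attach to each a plausible representation, a predictor realizing the vector, and an exceptional set.

There are at most $(2N+1)^{3L}\le e^{6L^2}$ choices of an exceptional set together with binary values on it. So a subfamily of size at least $e^{H-6L^2}$ has a common exceptional set $J$ and agrees on $J$. Let $\nu$ be the empirical measure of $(x_i)_{i\notin J}$. Under $\nu$, each member has expected cost at most $6\varepsilon$, and any two members disagree with probability greater than $s/N$.

Draw $x'_0,\dots,x'_M$ independently from $\nu$, where $M=\lceil3HN/s\rceil\le4HN/s$. The probability that some two members agree on all of $x'_1,\dots,x'_M$ is at most $e^{2H-Ms/N}\le1/4$. By Markov's inequality, each member satisfies
$$c_g(x'_0)+\frac1M\sum_{j=1}^Mc_g(x'_j)\le24\varepsilon\tag{9}$$
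with probability at least $1/2$. Hence some outcome separates all members and satisfies (9) for at least a quarter of them. At least half of those share a label at $x'_0$.

This leaves at least $e^{H-6L^2}/8\ge e^{H/2}$ patterns on at most $N$ distinct points. By Sauer's lemma they shatter a set $S\subseteq\{x'_1,\dots,x'_M\}$ of size $K\ge H/(4L)\ge C_0d$. This set excludes $x'_0$, where all the patterns agree.

Apply Proposition 8 with $p=1/(2M)$. It gives a conflict of cost at most $24\varepsilon$, dimension at least $H/(80L)$ and mass at least $s/(1920LN)$. Thus
$$\Psi(24\varepsilon,n)\ge\frac{\min\{s,\sqrt{sH}\}}{1920LN}.\qquad\square$$

### Proof of Theorem 10

The lower bound is Proposition 5. For the upper bound we may assume $N\ge12L$, since otherwise $N$ is bounded by an absolute constant.

Fix a central triple $(P,g,f^*)$ of weak error at most $\varepsilon$. For the analysis, draw all $N$ examples and all $N$ signs independently, and run the algorithm with these signs. Take $\hat h=0$ if nothing is plausible. Conditional on $\sigma_N=-1$, this is Algorithm 1 and it does not use $y_N$.

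Let $a$ be the trace of $f^*$, and let $\mathcal E$ be the left side of Proposition 7. The procedure is equivariant under permutations of the indices. Therefore the expected excess risk of Algorithm 1 is
$$\mathbb E\big[(1-\sigma_N)(\ell_N(\hat h)-\ell_N(a))\big]=\mathbb E\,\mathcal E/N.$$

By Lemma C.1, $g$ fails to be plausible with probability at most $1/N$. This event contributes at most $2$ to $\mathbb E\mathcal E$. On its complement, apply Proposition 7. Lemma C.2 bounds the nonnegative penalty. Since $V$ does not depend on the signs, Proposition 9 and Lemma C.3 bound $\Gamma$. We obtain
$$\mathbb E\mathcal E\le C\big(dL+\Lambda/\lambda+LQ+\lambda\Delta\big).$$
Choose $\lambda=\min\{\kappa/64,\sqrt{\Lambda/\Delta}\}$, which does not depend on the unknown triple. Then
$$\mathbb E\mathcal E\le C\Big(\Lambda+\sqrt{\Lambda N\,r(C\varepsilon)}+L^2N\,\Psi(C\varepsilon,n)\Big).$$
Since $\Lambda\le2C_1dL^2$, dividing by $N$ proves the upper bound.

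For the last assertion, write $r=r(C\varepsilon)$. If $r\le1/n$, then $\sqrt{dr/n}\le d/n$. Otherwise $\Psi(C\varepsilon,n)\ge\sqrt{r/n}$. $\square$

### Proof of Corollary 11

We have $\Psi\le r$ and $\sqrt{dr/n}\le d/n+r$. By monotonicity of $r$, Theorem 10 gives $\mathcal R(\varepsilon,n)=\widetilde O(d/n+r(C\varepsilon+1/n))$, which proves sufficiency.

For necessity, apply Proposition 5 at error $\varepsilon/(1-\kappa)$ with $n=\lceil1/\varepsilon\rceil$. This gives $\min\{r(\varepsilon),\sqrt{r(\varepsilon)/n}\}\le\varepsilon\,{\rm polylog}(1/\varepsilon)$, and the claim follows.

For our loss, the relative Lipschitz condition says
$$\mathbf 1\{f(x,g(x))\ne f(x,g'(x))\}\le L_0\,\ell^{\rm weak}(w_g(x),w_{g'}(x)).$$
Take opposite vertices $a=f(\cdot,g)$ and $b\in\mathcal F_{g'}$ of a conflict, and put $f'=f(\cdot,g')$. By (ii), (iii) and the triangle inequality,
$$\rho\le\mu(U\cap\{f'\ne a\})+\mu(T\cap\{f'\ne b\})=\mu(f'\ne a)\le2L_0\varepsilon.$$
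Finally, use $\Psi\le\min\{r,\sqrt{Dr/n}\}$ and the fact that $d\le D$ whenever $r>0$. $\square$

## B Section 4 Proofs

### Proof of Theorem 12

**(a)** Take opposite vertices $a,b$ of a conflict of cost at most $\varepsilon$ and mass $\rho>8\varepsilon$. Delete the points where either representation has cost one. They have mass at most $2\varepsilon$. Let $\|\cdot\|$ denote unnormalized $\mu$-distance on the remaining points, and put $u=\|a-b\|\ge\rho-2\varepsilon$.

Apply Proposition 6 to the conditioned measure, with cost zero and $\theta=1/4$. It gives $a',b'$ such that $t=\|a'-b'\|\le8r_0$ and
$$t+\tfrac34(\|a-a'\|+\|b-b'\|)\le u.$$
Condition (iii) implies $\|a'-b\|\ge u-2\varepsilon$, so $\|b-b'\|\ge u-2\varepsilon-t$. The same bound holds for $\|a-a'\|$. Substituting yields $t\ge u-6\varepsilon\ge\rho-8\varepsilon$. Thus $\rho\le8(r_0+\varepsilon)$. The two rates now follow from Theorem 10.

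**(b)** Take a set of $K+1>C_0d$ points as in the definition of $D_0$, and use one of them as $x_0$. Proposition 8 with $p=1/(2K)$ gives a conflict of cost zero, dimension at least $K/20$ and mass at least $1/120$. Take the supremum over $K$ and apply Proposition 5.

**(c)** We show that $cF/\sqrt d\le\Psi(\varepsilon,n)\le CF$, with the upper bound valid for all $\varepsilon$. This suffices, because rescaling $\varepsilon$ by a constant changes $F$ by at most a constant factor.

*Lower bound.* If $D_0>C_0d$, the conflicts in (b) cover the first term of $F$. Otherwise use $\Psi\ge\min\{r_0,\sqrt{r_0/n}\}$.

For the second term, let $\varepsilon>0$ and let $x_0$ be the common input of cost zero. Take a shattered set of $K'\ge3C_0d$ points and one predictor for each pattern. At least half of these predictors share a label at $x_0$. By Sauer's lemma they shatter a set of $K\ge K'/3$ points, which excludes $x_0$. Proposition 8 with $p=\varepsilon/(2K)$ gives cost at most $\varepsilon$, dimension at least $K'/60$ and mass at least $\varepsilon/120$. Take the supremum over $K'$.

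*Upper bound.* Consider a conflict of cost at most $\varepsilon$. If $\rho\le200\varepsilon$, use $k\le D$. Otherwise (a) gives $\rho\le10r_0$, and it remains to prove $k\le20D_0$. For $k=1$ this follows from $r_0>0$.

For $k\ge2$, draw one point from each $\mu(\cdot\mid U_i)$. For each $v$, the expected number of drawn points at which $g_v$ has cost one is at most $k\varepsilon/\rho\le k/200$. So for some draw, at least half of the vertices have at most $k/100$ such points. By (3), at least $2^{0.91k-1}$ of these vertices have the same set of costly points. Deleting that set leaves at least $2^{0.9k-1}\ge2^{k/3}$ patterns, all realized at cost zero. They shatter at least $k/20$ points, so $D_0\ge k/20$. $\square$

### Proof of Proposition 13

The exponent follows from Theorem 10 and the bounds $\min\{r,\sqrt{r/n}\}\le\Psi\le\sqrt{Dr/n}$.

For the construction, let $\mathcal X$ be a disjoint union of sets $X_t$ of size $t$, for $t\ge2$, and let $\hat w=0$. There are two representations $g_t^\pm$ for each $t$. Their weak labels are $\pm t^{-1/\zeta}$ on $X_t$ and $1$ elsewhere. The only predictor of $g_t^+$ is zero. The predictors of $g_t^-$ are the indicators of single points of $X_t$. Thus $d=D=1$.

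In a conflict of cost at most $\varepsilon<1/2$, each representation $g_t^\pm$ has $\mu(X_t)>1/2$, so all have the same $t$. Distinct vertices need distinct representations, by (iii). Hence $k=1$ and $U$ is a single point $x\in X_t$. Condition (iii) forces $\mu(x)\le\mu(x')$ for all $x'\in X_t$, so $\rho\le1/t$. The cost is at least $t^{-1/\zeta}$, and therefore $\rho\le\varepsilon^\zeta$.

Conversely, the uniform measure on $X_t$ with $t=\lceil\varepsilon^{-\zeta}\rceil$ gives a conflict of cost at most $\varepsilon$ and mass at least $\varepsilon^\zeta/2$. $\square$

### Proof of Proposition 14

Fix $\hat w$ and repeat the proof of Proposition 5 with $\varepsilon=1/(800m)$. By the triangle inequality, the laws of one weak example at two vertices have squared Hellinger distance at most $4\varepsilon$. The weak samples are therefore at total variation distance at most $\sqrt{8m\varepsilon}=0.1$. Including the strong samples, the distance is at most $0.41<1/2$, so the rest of that proof applies.

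For the upper bound, run the weak learner, condition on its output and apply Theorem 10. Failure of the weak learner contributes at most $1/n$. $\square$

### Proof of Proposition 15

Let $\mathcal X=\{1,2\}$, let all costs vanish, and take the classes $\{00,10\}$ and $\{00,01\}$. A conflict with $1\in U$ must use the predictor $10$, and then $f=00$ violates (iii). The case $2\in U$ is symmetric. So there are no conflicts, and Theorem 10 gives $\widetilde O(1/n)$.

Now let $Y=1$ surely and $P_\pm(X=1)=\frac12\pm\tau$, where $\tau=1/(8\sqrt n)$. Under $P_+$ take the first class and $f^*=10$. Under $P_-$ take the second class and $f^*=01$. Both triples satisfy (1).

For each of $00$, $10$ and $01$, the two excess risks are nonnegative and sum to at least $2\tau$. Also ${\rm KL}(P_+^n\|P_-^n)\le12n\tau^2=3/16$, so the total variation distance is at most $1/2$. One of the two expected excess risks is therefore at least $\tau/2$. $\square$

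## C Probabilistic Tools

In the first two lemmas, $(P,g,f^*)$ is central with weak error at most $\varepsilon$, and the $N$ examples are drawn independently from $P$. In all three, the $N$ signs are independent and uniform.

**Lemma C.1.** *The representation $g$ is plausible with probability at least $1-1/N$.*

*Proof.* This is immediate for $\varepsilon=0$. Otherwise put $\bar c_i=\min\{1,Lc_g(x_i)/(N\varepsilon)\}$, so that $\mathbb E\sum_i\bar c_i\le L$. Since $e^u\le1+(e-1)u$ on $[0,1]$,
$$\Pr\Big(\sum_i\bar c_i>3L\Big)\le e^{(e-1)L-3L}\le1/N.$$
Outside this event, $J=\{i:\bar c_i=1\}$ is a valid exceptional set. $\square$

**Lemma C.2.** *If $a$ is the trace of $f^*$, then $\mathbb E\,{\rm pen}(a,A_g)\le36d\ln(N+1)/\kappa$.*

*Proof.* For $f\in\mathcal F_g$ put $\delta_i=\mathbf 1\{f(x_i)\ne f^*(x_i)\}$ and
$$\psi_i=(1+\sigma_i)(\ell_i(f^*)-\ell_i(f))+\tfrac{3\kappa}4\delta_i.$$
The penalty is $\sup_f\sum_i(\psi_i-\frac\kappa4\delta_i)$. We have $|\psi_i|\le3\delta_i$, and (1) gives $\mathbb E\psi_i\le-\frac\kappa4\mathbb E\delta_i$.

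Introduce an independent copy, marked by primes, and fresh uniform signs $\xi_i$. By Jensen's inequality and symmetry,
$$\mathbb E\,{\rm pen}\le\mathbb E\sup_f\sum_i\Big(\psi_i-\psi_i'-\frac\kappa4(\delta_i+\delta_i')\Big)\le2\,\mathbb E\sup_f\sum_i\Big(\xi_i\psi_i-\frac\kappa4\delta_i\Big).$$
Condition on everything except the $\xi_i$. The last supremum is over at most $(N+1)^d$ sums. At $t=\kappa/18$, each has moment generating function at most $\exp\big((9t^2/2-t\kappa/4)\sum_i\delta_i\big)=1$. Their expected maximum is thus at most $d\ln(N+1)/t$. $\square$

**Lemma C.3.** *Fix the examples, and suppose that $V$ is nonempty and satisfies (2). For $0<\lambda\le1$, we have $\mathbb E_\sigma\Gamma\le C(\Lambda/\lambda+LQ)$.*

*Proof.* The difference $Z(h)-Z(h')$ is a sum of $|h-h'|$ independent signs. By Hoeffding's inequality and a union bound, among $M$ such sums, each divided by the square root of its length, the largest square has expectation at most $C\ln(2M)$.

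Put $s_j=2^j(Q+1)$, and let $j_*$ be the first $j\ge0$ with $H(s_j)\le\Lambda$. Then $j_*\le\lceil\log_2N\rceil$. For $j<j_*$, (2) gives $s_jH(s_j)\le Q^2$.

A maximal packing of $V$ is also a cover. So there are maps $\varphi_j:V_3\to V_3$ with at most $e^{3H(s_j)}$ values and $|h-\varphi_jh|\le3s_j$. For $j<j_*$, the increments $Z(\varphi_jh)-Z(\varphi_{j+1}h)$ form at most $e^{6H(s_j)}$ sums of length at most $9s_j$. Their largest absolute value has expectation at most $CQ$. Also $|Z(h)-Z(\varphi_0h)|\le3s_0$. With $\varphi=\varphi_{j_*}$, it follows that
$$\mathbb E\max_h|Z(h)-Z(\varphi h)|\le C(LQ+1).$$

Let $\Xi$ be the maximum of $|Z(u)-Z(u')|/\sqrt{|u-u'|}$ over distinct values $u,u'$ of $\varphi$, or zero if there is only one value. Then $\mathbb E\Xi^2\le C\Lambda$, and
$$Z(\varphi h)-Z(\varphi h')\le\Xi\sqrt{|h-h'|+6s_{j_*}}\le\lambda|h-h'|+\frac{\Xi^2}{4\lambda}+\Xi\sqrt{6s_{j_*}}.$$
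If $j_*\ge1$, then $\Lambda s_{j_*}\le2Q^2$. If $j_*=0$, then $\sqrt{\Lambda s_0}\le\Lambda+Q+1$. In either case the last term has expectation at most $C(\Lambda+Q)$. Adding the bounds proves the lemma. $\square$
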